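# Continuous reformulations for zero-one programming problems with cost-independent transformations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove an equivalence theorem between a feasible zero-one problem with linear objective over a closed set and a continuous problem obtained by transforming each variable. It extends a theorem of De Santis and Rinaldi. For variables on which the constraints depend monotonically, the required transformation is bounded by 1 and does not depend on the size of the costs, on the dimension, or on the extreme points of the relaxation. As a consequence, we find the exact threshold for the transformation $(1-e^{-\theta t})/(1-e^{-\theta})$. It preserves the minimum points of all covering and packing problems with positive costs, integer right-hand sides and a zero-one matrix with at most $d\ge2$ ones per column if and only if $\theta>2\ln d$.

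**Keywords** Zero-one programming, Concave reformulations, Covering and packing, Randomized rounding

## 1 Introduction

A zero-one problem can be made continuous by dropping integrality and changing the objective so that fractional points become expensive. The usual device is a penalty term, which goes back to Raghavachari [13] and was developed in [7, 10, 12, 15]. See [16] for recent penalties and [9] for reformulations through constraints.

De Santis and Rinaldi [6] instead replace each variable $x_j$ in the objective $c^Tx$ by a concave function $g_j(x_j)$. Their Theorem 1 assumes that the fractional coordinates of the extreme points of the relaxation lie in an interval $[x_l,x_u]\subset(0,1)$. For nonzero costs, it requires $g_j$ to exceed on this interval the value
$$\tilde c=\frac{(n+1)\max_i|c_i|+\sum_i|c_i|}{\min_i|c_i|}\ \ge\ 2n+1 .$$

Our Theorem 1 applies to every closed set that contains a binary point, and it needs no such interval. For a monotone variable that occurs in at most $d$ constraints, it replaces the bound $\tilde c$ by an explicit function $G_d\le1$, rescaled by the largest coefficient of the variable. The remaining variables receive a cost-dependent bound, which is best possible in general. The existence of some cost-dependent exact penalty over a compact set is classical [7, 12], so the main contribution is the treatment of monotone variables. For covering and packing problems with zero-one matrices, Theorem 2 reduces the equivalence to the single condition
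$$g(1/2)>\frac d{d+1}.$$
This condition is necessary and sufficient within a family of functions that includes the exponential ones.

The closest earlier results concern rounding for zero-one matrices with at most $d$ ones per column. After complementing variables, the $b$-matching theorem of Anegg, Angelidakis and Zenklusen [1] rounds a feasible point so that a coordinate of value $t$ becomes 1 with probability at most $dt/(1+(d-1)t)$. The greedy bound for multicover [14], combined with the duality argument of [4], gives $\min\{1,H_dt\}$, where $H_d=1+\frac12+\dots+\frac1d$. Taken separately, the first bound certifies the exponential function only when $\theta\ge d-1$, and the second certifies it for no $\theta$.

Our Proposition 1 gives a single distribution that attains the first bound for $t\ge1/2$ and has slope $\ln d+O(1)$ at $t=0$. Its proof extends the charging argument of [1] and uses a potential function in the manner of Gupta, Lee and Li [8]. The integral defining the potential is the one that arises in exponential clock rounding [2], and the product $P_k(1/r)$ below is the Caro–Tuza bound for $r$-uniform hypergraphs [3]. Fixing variables whose scaled value reaches 1 is a standard device [5, 11].

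Section 2 proves the general equivalence result. Section 3 applies it to specific functions and shows how far it is optimal.

## 2 A general equivalence result for zero-one programming problems

Consider the problem
$$\min\ c^Tx\quad\text{s.t.}\quad x\in C,\quad x\in\{0,1\}^n, \tag{IP}$$
where $C\subset\mathbb R^n$ is closed. We assume that its feasible set $Z$ is nonempty and denote the optimal value by $v^*$. Replacing $x_j$ by $1-x_j$ whenever $c_j<0$, we assume $c\ge0$. The continuous problem is
$$\min\ f(x)=\sum_{j=1}^nf_j(x_j)\quad\text{s.t.}\quad x\in K=C\cap[0,1]^n, \tag{CP}$$
where $f_j(0)=0$ and $f_j(1)=c_j$. The reformulation of [6] has $f_j=c_jg_j$ for $c_j>0$ and $f_j=g_j$ for $c_j=0$.

Let $S\subset K$ be the set of extreme points of the convex hull of $K$. We write $x(N)=\sum_{j\in N}x_j$, and $e_j$ for the $j$-th unit vector.

For an integer $d\ge2$, put
$$k=\max\Big\{1,\Big\lfloor\frac{d+1}4\Big\rfloor\Big\},\qquad P_k(t)=\prod_{l=1}^k\frac{l(1-t)}{l(1-t)+t},$$
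and define
$$G_d(t)=\begin{cases}1-\Big(\dfrac{k+1}{d+1}\Big)^{2t}P_k(t),&0\le t\le\frac12,\\[2mm] \dfrac{dt}{1+(d-1)t},&\frac12\le t\le1,\\[2mm] 1,&t\ge1.\end{cases} \tag{1}$$
The first two expressions both equal $d/(d+1)$ at $t=1/2$.

The first assumption describes $C$ by integer-valued violation functions and singles out a set $J$ of monotone variables.

**Assumption 1** *We are given a set $J\subset\{1,\dots,n\}$, numbers $\alpha_j,\beta_j\ge1$, and finitely many functions $V_r:\{0,1\}^n\to\mathbb Z$ with sets $N_r\subset J$. Each index belongs to at most $d$ of the sets $N_r$, where $d\ge2$. For every binary $z$:*

*(i) if $V_r(z)\le0$ for all $r$, then $z\in Z$;*

*(ii) if $j\in J$ and $z_j=0$, then $V_r(z+e_j)\le V_r(z)$, with strict inequality when $j\in N_r$;*

*(iii) for all $x\in S$ and all $r$,*
$$V_r(z)\le\sum_{j\in N_r,\ z_j=0}\alpha_jx_j+\sum_{j\notin J,\ z_j=0}\alpha_jx_j+\sum_{j\notin J,\ z_j=1}\beta_j(1-x_j).$$

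This places no restriction on $C$. One may always take $J=\emptyset$, a single function $V$ equal to 0 on $Z$ and to 1 elsewhere, and $\alpha_j=\beta_j=1/\delta$. Here $\delta\in(0,1]$ is any lower bound on the $\ell_1$ distance from $K$ to the infeasible binary points.

Fix a number $U\ge v^*$ with $U\ge c_j$ for all $j\notin J$. For example, $U=\sum_ic_i$ will do. Set
$$\ell_j(t)=\begin{cases}c_j\,G_d(\alpha_jt),&j\in J,\\ \min\{U,\ U\alpha_jt,\ c_j+(U-c_j)\beta_j(1-t)\},&j\notin J.\end{cases} \tag{2}$$

**Assumption 2** *For every $j$ and every $t\in(0,1)$, we have $f_j(t)>\ell_j(t)$.*

We now prove the auxiliary results. We use twice the weighted arithmetic-geometric mean inequality
$$1-p+p\mu\ge\mu^p\qquad(0\le p\le1,\ \mu>0). \tag{3}$$
For $D>1$, let $E_D(t)=(1-D^{-2t})/(1-D^{-2})$.

**Lemma 1** *The function $G_d$ is concave and nondecreasing on $[0,\infty)$, with $G_d(0)=0$ and $G_d'(0)<\ln d+2.4$. Moreover, $G_d(t)<E_D(t)$ for $D>d$ and $0<t\le1/2$.*

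**Proof.** Write $y=1-t$ and $h_D(t)=y\,(2/(D+1))^{2t}$. The first factor of $P_k$ is $y$. For $t\le1/2$, the $l$-th factor is at least $1-2t/(l+1)$, which is at least $(l/(l+1))^{2t}$ by (3). Hence
$$1-G_d\ge h_d\ \text{ on }[0,1/2],\quad\text{with equality at }1/2. \tag{4}$$

With $\rho_l=1/(1+(l-1)y)$, so that $\rho_1=1$, logarithmic differentiation gives
$$y^2\frac{P_k''}{P_k}=\Big(\sum_l\rho_l-1\Big)^2+\sum_{l\ge2}\rho_l^2\ge0 .$$
On $[0,1/2]$, the function $1-G_d$ is thus a product of two nonnegative, decreasing, convex functions, so it is decreasing and convex. The middle expression in (1) is increasing and concave. By (4) and the inequality $\ln s\ge1-1/s$,
$$G_d'(\tfrac12-)\ge-h_d'(\tfrac12)=\frac2{d+1}\Big(1+\ln\frac{d+1}2\Big)\ge\frac{4d}{(d+1)^2}=G_d'(\tfrac12+).$$
This proves concavity and monotonicity. Since $(d+1)/(k+1)<4$ and $k\le d$,
$$G_d'(0)=H_k+2\ln\frac{d+1}{k+1}\le1+\ln d+\ln4 .$$

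For the last claim, note that $1-E_D(t)=(D^{2y}-1)/(D^2-1)$, which tends to $y$ as $D\downarrow1$. The function $\chi(y)=2y/(1-D^{-2y})$ is convex, because $u/(1-e^{-u})$ is convex. For $t\le1/2$ we have $y=2t\cdot\frac12+(1-2t)\cdot1$, and therefore
$$D\frac{\partial}{\partial D}\ln(1-E_D(t))=\chi(y)-\chi(1)\le2t\big(\chi(\tfrac12)-\chi(1)\big)=-\frac{2tD}{D+1}.$$
Integrating from 1 gives $1-E_D\le h_D$. For $D>d$ and $t>0$ we have $h_D(t)<h_d(t)$, and (4) completes the proof. □

The next two lemmas use the following consequence of the separation theorem, as in [1, 4]. Let $\mathcal V$ be a finite set of vectors and let $a$ be a vector. If for every $w\ge0$ some $v\in\mathcal V$ satisfies $w^Tv\ge w^Ta$, then some random element of $\mathcal V$ has expectation at least $a$ in every coordinate.

In the sums below, $r\ni j$ means that the set with index $r$ contains $j$.

**Lemma 2** *Let $x\in[1/2,1]^L$ and $y_j=1-x_j$. Let $L_r$ be finitely many subsets of $L$, with each $j$ in at most $d$ of them. Write $y(L_r)=m_r+\varphi_r$, with $m_r$ integer and $0\le\varphi_r<1$. There is a random set $I\subset L$ such that $|I\cap L_r|\le m_r+1$ always holds, and*
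$$\Pr[j\in I]\ge\frac{y_j}{y_j+dx_j},\qquad\Pr\big[|I\cap L_r|=m_r+1\big]\le\frac{2\varphi_r}{d+1}.$$

**Proof.** Write $I_r=I\cap L_r$. Call $I$ admissible if $|I_r|\le m_r+1$ for all $r$, and let $O(I)$ be the set of rows where equality holds. We call these rows overloaded.

Apply the separation principle with weights $(y_j+dx_j)w_j$ and $(d+1)\gamma_r/2$. It suffices to find, for any $w,\gamma\ge0$, an admissible $I$ with
$$\sum_{j\notin I}y_jw_j\le d\sum_{i\in I}x_iw_i-\frac{d+1}2\gamma(O(I))+\sum_r\varphi_r\gamma_r. \tag{5}$$
Choose an admissible $I$ that maximizes $w(I)-\gamma(O(I))$, and write $O=O(I)$. Put $\pi_r=\gamma_r/(m_r+1)$ for $r\in O$ and $\pi_r=0$ otherwise. For $i\in I$, let $u_i=w_i-\sum_{r\ni i}\pi_r$. Removing $i$ cannot improve $I$, so $w_i\ge\sum_{r\ni i,\,r\in O}\gamma_r$. Thus
$$u_i\ge\sum_{r\ni i}m_r\pi_r\ge0. \tag{6}$$
Define
$$p_r=\begin{cases}0,&|I_r|<m_r,\\ \min\big(\{\gamma_r\}\cup\{u_i:i\in I_r\}\big),&|I_r|=m_r,\\ \pi_r+\min_{i\in I_r}u_i,&r\in O.\end{cases}$$

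We claim that $w_j\le\sum_{r\ni j}p_r$ for $j\notin I$. Insert $j$ into $I$. For each $r\ni j$ with $|I_r|\ge m_r$, remove an element that attains the minimum in $p_r$. The exception is when $|I_r|=m_r$ and the minimum is $\gamma_r$; then we remove nothing for this row and call it accepted.

The new set $I'$ is admissible, and only accepted rows can become newly overloaded. For $r\in O$, the charge of row $r$ under $I'$ is at most $\pi_r|I'\cap L_r|$, while under $I$ it equals $\pi_r|I_r|$. Optimality of $I$ therefore gives
$$w_j\le\sum_{r\ni j}\pi_r+\sum_{i\text{ removed}}u_i+\sum_{r\text{ accepted}}\gamma_r\le\sum_{r\ni j}p_r .$$
The last step uses $u_i\ge0$, since one element may be selected by several rows. This proves the claim.

Hence the left side of (5) is at most $\sum_rp_r\,y(L_r\setminus I)$, where
$$y(L_r\setminus I)=m_r+\varphi_r-|I_r|+x(I_r).$$
For $r\notin O$, the $r$-th term is at most $\varphi_r\gamma_r+\sum_{i\in I_r}x_iu_i$. For $r\in O$, (6) gives $p_r\ge(m_r+1)\pi_r=\gamma_r$, so the term is
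$$p_rx(I_r)-(1-\varphi_r)p_r\le\varphi_r\gamma_r+\sum_{i\in I_r}x_iu_i+\pi_rx(I_r)-\gamma_r .$$
Summing over $r$, we obtain the upper bound
$$\sum_r\varphi_r\gamma_r+d\sum_{i\in I}x_iu_i+\sum_{r\in O}\big(\pi_rx(I_r)-\gamma_r\big)
=\sum_r\varphi_r\gamma_r+d\sum_{i\in I}x_iw_i-\sum_{r\in O}\big((d-1)\pi_rx(I_r)+\gamma_r\big).$$
Since $x_i\ge1/2$, we have $\pi_rx(I_r)\ge\gamma_r/2$ for $r\in O$, and (5) follows. □

**Lemma 3** *Let $x\in(0,1)^T$. Let $T_r$ be finitely many subsets of $T$ with $x(T_r)\ge\lambda_rb_r$, where $\lambda_r\ge1$ and the $b_r$ are positive integers. There is a random set $W\subset T$ such that $|W\cap T_r|\ge b_r$ always holds, and for every $j$*
$$\Pr[j\notin W]\ge\prod_l\frac{l\mu_l}{l\mu_l+x_j},$$
*where $\mu_1\le\mu_2\le\dots$ are the numbers $\mu_{rj}=\lambda_r-x_j$, $r\ni j$, in increasing order.*

**Proof.** Let $R_j=\{r:j\in T_r\}$. For $A\subset R_j$, put
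$$F_A(\tau)=\prod_{r\in A}(1-e^{-\mu_{rj}\tau}),\qquad Q_j(A)=\int_0^\infty x_je^{-x_j\tau}F_A(\tau)\,d\tau .$$
Then $Q_j(\emptyset)=1$. Since every factor lies in $[0,1]$, the function $Q_j$ is nonincreasing and supermodular: deleting several rows increases it by at least the sum of the individual increases.

We have $F_A'=\sum_{r\in A}\mu_{rj}(F_{A-r}-F_A)$. For $A\ne\emptyset$, integration by parts gives
$$x_jQ_j(A)=\sum_{r\in A}\mu_{rj}\big(Q_j(A-r)-Q_j(A)\big). \tag{7}$$
Now $\mu_{rj}(F_{A-r}-F_A)=F_A\,\mu_{rj}/(e^{\mu_{rj}\tau}-1)$, and $\mu/(e^{\mu\tau}-1)$ decreases in $\mu$. So the smallest term in (7) belongs to a row $r$ with largest $\mu_{rj}$. For this row,
$$Q_j(A)\ge\frac{|A|\mu_{rj}}{|A|\mu_{rj}+x_j}\,Q_j(A-r).$$
By induction, $Q_j(R_j)$ is at least the product in the statement. It therefore suffices to find, for each $w\ge0$, a feasible $W$ with
$$w(T\setminus W)\ge\sum_jw_jQ_j(R_j). \tag{8}$$

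Choose sets $B_r\subset T_r$ with $|B_r|=b_r$ that maximize $\sum_j(w_j/x_j)Q_j(A_j)$, where $A_j=\{r:j\in B_r\}$. Let $W=\bigcup_rB_r$. For $i\in B_r$, put
$$u_{ri}=\frac{w_i}{x_i}\big(Q_i(A_i-r)-Q_i(A_i)\big)\ge0,\qquad p_r=\max_{i\in B_r}u_{ri}.$$
Fix $j$. In every $B_r$ with $r\in R_j\setminus A_j$, replace an element that attains $p_r$ by $j$. Optimality and supermodularity give
$$\sum_{r\in R_j\setminus A_j}p_r\le\frac{w_j}{x_j}\big(Q_j(A_j)-Q_j(R_j)\big).$$
Multiply by $x_j$ and sum over $j$. Since $x(T_r\setminus B_r)\ge\sum_{i\in B_r}\mu_{ri}$, identity (7) yields
$$\sum_jw_j\big(Q_j(A_j)-Q_j(R_j)\big)\ge\sum_rp_r\,x(T_r\setminus B_r)\ge\sum_r\sum_{i\in B_r}\mu_{ri}u_{ri}=\sum_{i\in W}w_iQ_i(A_i).$$
As $Q_j(A_j)=1$ for $j\notin W$, this is (8). □

Combining Lemmas 2 and 3 gives the rounding result on which the theorem rests.

**Proposition 1** *Let $d\ge2$, and let $N_r$ be finitely many subsets of a finite set $N$, with each element in at most $d$ of them. Let $x\in[0,1]^N$ satisfy $x(N_r)\ge b_r$ for integers $b_r$. There is a random set $X\subset N$ such that $|X\cap N_r|\ge b_r$ always holds, and*
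$$\Pr[j\in X]\le G_d(x_j)\qquad\text{for all }j\in N.$$

**Proof.** Since $G_d$ is concave, we may assume that $x$ is a vertex of the polytope defined by these constraints. Let $L=\{j:x_j\ge1/2\}$ and $T=\{j:0<x_j<1/2\}$, and put $L_r=L\cap N_r$ and $T_r=T\cap N_r$. With $m_r,\varphi_r$ as in Lemma 2, let $b'_r=b_r-|L_r|+m_r$. Then
$$x(T_r)\ge b'_r+\varphi_r .$$

Draw $I$ from Lemma 2. Independently, draw $W$ from Lemma 3, applied to the rows with $b'_r\ge1$, with demands $b'_r$ and $\lambda_r=1+\varphi_r/b'_r$. Start with $X=(L\setminus I)\cup W$.

A row can be violated only if it is overloaded by $I$ and $|W\cap T_r|=b'_r\ge0$. In that case exactly one element is missing, $\varphi_r>0$, and
$$x(T_r\setminus W)\ge\varphi_r+b'_r/2>0.$$
For each such row, add to $X$ an element of $T_r\setminus W$, chosen with probability proportional to $x_j$. The resulting set is feasible.

Elements with $x_j=0$ are never chosen, and the required bound for $j\in L$ follows from Lemma 2. If $d=2$, the proof is complete, because the vertices are half-integral and so $T=\emptyset$. Indeed, a nonsingular zero-one matrix with at most two ones per column splits into blocks of determinant $\pm1$ or $\pm2$.

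Let $d\ge3$, so that $4k\le d+1$. Fix $j\in T$ and put $p=2x_j$ and $q=1-p$. For $r\ni j$, let $s_r=b'_r/(b'_r+2\varphi_r)$ if $b'_r\ge1$, and $s_r=0$ otherwise. Since $I$ is independent of $W$, Lemma 2 shows that, given $j\notin W$, row $r$ adds $j$ with probability at most $p(1-s_r)/(d+1)$. For $b'_r\ge1$ we also have $\mu_{rj}=(1+qs_r)/(2s_r)$.

List these numbers as $s_1\ge\dots\ge s_d$, padding with zeros, and set $\sigma_l=1+s_1+\dots+s_l$. Lemma 3 and the union bound give
$$\Pr[j\notin X]\ge\Phi(s):=\Big(q+\frac{p\,\sigma_d}{d+1}\Big)\prod_{l=1}^d\frac{l(1+qs_l)}{l(1+qs_l)+ps_l}. \tag{9}$$
Regard $\Phi$ as a function on $[0,1]^d$. Then
$$\frac{\partial\ln\Phi}{\partial s_l}=\frac p{q(d+1)+p\sigma_d}-\frac p{(1+qs_l)\big(l(1+qs_l)+ps_l\big)} .$$
If $l\le k$ and $s_1=\dots=s_{l-1}=1$, the second denominator is at most
$$l(1+q)^2+ps_l+pq=p(l+s_l)+q\big(l(3+q)+p\big)\le p\sigma_d+4lq\le p\sigma_d+q(d+1).$$
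So the derivative is nonpositive, and raising $s_1,\dots,s_k$ to 1, in this order, does not increase $\Phi$.

After this change, the first $k$ factors of the product in (9) multiply to $P_k(x_j)$. For $l>k$ we have $l(1+qs_l)+ps_l\ge l+s_l\ge\sigma_l$, so the $l$-th factor is at least
$$1-\frac{ps_l}{\sigma_l}=q+p\,\frac{\sigma_{l-1}}{\sigma_l}.$$
Apply (3) to these factors and to the leading factor of (9). Since $\sigma_k=k+1$, we obtain
$$\Pr[j\notin X]\ge P_k(x_j)\Big(\frac{\sigma_d}{d+1}\Big)^p\prod_{l=k+1}^d\Big(\frac{\sigma_{l-1}}{\sigma_l}\Big)^p=P_k(x_j)\Big(\frac{k+1}{d+1}\Big)^p=1-G_d(x_j).\qquad□$$

We are ready to state the main result.

**Theorem 1** *Let $C$ be closed, let (IP) be feasible, and let $c\ge0$. Under Assumptions 1 and 2, problems (IP) and (CP) have the same optimal value and the same minimum points.*

**Proof.** Put $\ell(x)=\sum_j\ell_j(x_j)$. Each $\ell_j$ is nonnegative and concave, with $\ell_j(0)=0$ and $\ell_j(1)=c_j$. We first show that $\ell(x)\ge v^*$ for $x\in S$.

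If $\ell_j(x_j)=U$ for some $j\notin J$, this is clear. Otherwise, for each $j\notin J$ the minimum in (2) is attained by the second or the third term. If the second term attains it, put $z_j=0$ and $\eta_j=\alpha_jx_j$. If not, put $z_j=1$ and $\eta_j=\beta_j(1-x_j)$. In both cases
$$\ell_j(x_j)=(1-\eta_j)c_jz_j+\eta_jU,\qquad0\le\eta_j<1. \tag{10}$$
Let $\eta=\sum_{j\notin J}\eta_j$. We distinguish two cases.

1. If $\eta\ge1$, then (10) gives $\ell(x)\ge U\ge v^*$.

2. If $\eta<1$, define for $j\in J$
$$x'_j=\min\{1,\ \alpha_jx_j/(1-\eta)\}.$$
Put $z_j=1$ when $x'_j=1$, and $z_j=0$ on the set $N=\{j\in J:x'_j<1\}$. For every row with $V_r(z)\ge1$, condition (iii) gives
$$x'(N_r\cap N)\ge\frac{V_r(z)-\eta}{1-\eta}\ge V_r(z).$$
By Proposition 1, some $X\subset N$ satisfies $|X\cap N_r|\ge V_r(z)$ for all $r$ and $c(X)\le\sum_{j\in N}c_jG_d(x'_j)$. By (i) and (ii), the point $z+\sum_{j\in X}e_j$ lies in $Z$. Hence
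$$v^*\le\sum_{j\notin J}c_jz_j+\sum_{j\in J}c_jG_d(x'_j).$$
Concavity and $G_d(0)=0$ give $(1-\eta)G_d(x'_j)\le G_d(\alpha_jx_j)$. Together with (10), this yields
$$\ell(x)\ge(1-\eta)v^*+\eta U\ge v^*.$$

Every point of the compact set $K$ is a convex combination of points of $S$. By concavity, $\ell\ge v^*$ on all of $K$.

If $x\in K$ is not binary, Assumption 2 gives $f(x)>\ell(x)\ge v^*$. If $x\in K$ is binary, then $f(x)=c^Tx$. Both conclusions follow. □

Theorem 1 contains Theorem 1 of [6], in the nontrivial case where $S$ has a fractional point. The hypotheses of [6] provide, for each $j$, an interval $[l_j,u_j]\subset(0,1)$ that contains all fractional $j$-th coordinates of points of $S$. On this interval the concave function $f_j$ exceeds $U=\sum_ic_i$.

Take $J=\emptyset$, $\alpha_j=1/l_j$, $\beta_j=1/(1-u_j)$, and the indicator $V$ of the infeasible points. Condition (iii) holds because every $x\in S$ differs from an infeasible $z$ in some coordinate, and that coordinate contributes at least 1. The function $\ell_j$ is the piecewise linear interpolant of $(0,0)$, $(l_j,U)$, $(u_j,U)$, $(1,c_j)$, so Assumption 2 follows from concavity.

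For linear constraints, all the parameters can be read from the matrix. Consider
$$\min\ c^Tx\quad\text{s.t.}\quad Ax\ge b,\quad x\in\{0,1\}^n, \tag{ILP}$$
with $A$ and $b$ integer and $c\ge0$. Let (LP) be the corresponding problem (CP).

**Proposition 2** *Suppose that (ILP) is feasible. Let $J$ index a set of nonnegative columns of $A$, each with at most $d$ nonzero entries, where $d\ge2$. Put $\alpha_j=\max\{1,\max_ra_{rj}\}$ and $\beta_j=\max\{1,\max_r(-a_{rj})\}$. Under Assumption 2, problems (ILP) and (LP) have the same minimum points.*

**Proof.** Take $V_r(z)=b_r-\sum_ja_{rj}z_j$ and $N_r=\{j\in J:a_{rj}>0\}$. Conditions (i) and (ii) are immediate. For $x\in K$ we have $V_r(z)\le\sum_ja_{rj}(x_j-z_j)$, and bounding each term gives (iii). Theorem 1 applies. □

## 3 Examples of cost-independent reformulations

For every $\epsilon>0$, the concave functions $f_j(t)=\ell_j(t)+\epsilon t(1-t)$ satisfy Assumption 2. We now look for a single smooth function that serves all the variables.

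Let $\mathcal C_d$ be the class of feasible problems (ILP) with $c>0$ in which $A$ is a zero-one matrix with at most $d$ ones per column. It contains weighted set cover and multicover. After complementing the variables, it also contains weighted set packing and hypergraph $b$-matching.

Call a function $g$ with $g(0)=0$ and $g(1)=1$ *$d$-exact* if, for every problem in $\mathcal C_d$, the choice $f_j=c_jg$ gives (LP) the same minimum points as (ILP). By Proposition 2,
$$g>G_d\ \text{ on }(0,1)\quad\Longrightarrow\quad g\text{ is }d\text{-exact}. \tag{11}$$

**Theorem 2** *Let $d\ge2$, and let $g\in C^1[0,1]$ satisfy $g(0)=0$, $g(1)=1$ and $g'>0$. Suppose that $\ln g'$ and $(g')^{-1/2}$ are convex. Then $g$ is $d$-exact if and only if $g(1/2)>d/(d+1)$.*

**Proof.** For necessity, take the vertex cover problem on the complete graph with $d+1$ vertices and unit costs. Its value is $d$, and the point with all coordinates $1/2$ is feasible for (LP). Hence $(d+1)g(1/2)>d$.

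For sufficiency, write $g(1/2)=D/(D+1)$ with $D>d$. The functions $E_D$ and $M_D(t)=Dt/(1+(D-1)t)$ agree with $g$ at $0$, $1/2$ and $1$.

The function $\ln g'-\ln E_D'$ is convex, since $\ln E_D'$ is affine. By Rolle's theorem it has zeros $\xi_1\in(0,1/2)$ and $\xi_2\in(1/2,1)$. It is therefore nonnegative on $[0,\xi_1]$ and nonpositive on $[\xi_1,1/2]$. Thus $g-E_D$ first increases and then decreases on $[0,1/2]$, and it vanishes at both ends. By Lemma 1, $g\ge E_D>G_d$ on $(0,1/2]$.

Likewise, $(g')^{-1/2}-(M_D')^{-1/2}$ is convex, since $(M_D')^{-1/2}$ is affine. It has zeros $\xi_1'\in(0,1/2)$ and $\xi_2'\in(1/2,1)$. Hence $g'\ge M_D'$ on $[1/2,\xi_2']$ and $g'\le M_D'$ on $[\xi_2',1]$. It follows that $g\ge M_D>M_d=G_d$ on $[1/2,1)$. Now apply (11). □

The following functions are normalized single branches of those proposed in [6].

**Exponential functions**
$$g(t)=\frac{1-e^{-\theta t}}{1-e^{-\theta}},\qquad\theta>0. \tag{12}$$

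**Hyperbolic functions**
$$g(t)=\frac{\epsilon^{-p}-(t+\epsilon)^{-p}}{\epsilon^{-p}-(1+\epsilon)^{-p}},\qquad\epsilon>0,\quad p\ge1. \tag{13}$$

Their derivatives are proportional to $e^{-\theta t}$ and $(t+\epsilon)^{-p-1}$, so both families satisfy the convexity conditions of Theorem 2. Evaluating at $1/2$ gives the following.

**Corollary 1** *Let $d\ge2$. The function (12) is $d$-exact if and only if $\theta>2\ln d$. The function (13) is $d$-exact if and only if*
$$\epsilon^{-p}+d(1+\epsilon)^{-p}>(d+1)(\tfrac12+\epsilon)^{-p}.$$

For $p=1$ the last condition reads $\epsilon<1/(d-1)$, and in this case sufficiency also follows from [1]. The logistic and logarithmic families of [6], and (13) with $p<1$, can be tested with (11), but we do not determine their exact thresholds.

Finally, we show how little room is left in the function $G_d$.

**Proposition 3** *Let $g$ be any $d$-exact function, with $d\ge2$, and let $r\ge2$ be an integer. Then:*

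*(i) $g(1-1/r)>G_d(1-1/r)$ whenever a Steiner system $S(2,r,1+d(r-1))$ exists, and in particular for $r=2$;*

*(ii) $1-g(1/r)<4e^2\,\big(1-G_d(1/r)\big)$;*

*(iii) $\sup_{0<t<1}g(t)/t\ge(1-o(1))\ln d$ as $d\to\infty$, uniformly in $g$.*

**Proof.** We use unit costs. If the point with all $n$ coordinates equal to $t\in(0,1)$ is feasible, then exactness gives $ng(t)>v^*$.

(i) Take one variable for each of the $n=1+d(r-1)$ points, and require the sum over each block to be at least $r-1$. Each point lies in $d$ blocks and any two points share a block, so $v^*=n-1$. Hence $g(1-1/r)>1-1/n=G_d(1-1/r)$.

(ii) Let $n\ge r$ be the largest integer with $\binom{n-1}{r-1}\le d$, and require every $r$ variables to sum to at least 1. Then $v^*=n-r+1$. Put $a=1/(r-1)$. Since $d<\binom n{r-1}\le(en/(r-1))^{r-1}$,
$$1-g(1/r)<(r-1)/n<e\,d^{-a}.$$
On the other hand,
$$1-G_d(1/r)\ge\tfrac14\prod_{l\le k}(1+a/l)^{-1}\ge\tfrac14e^{-aH_k}\ge\frac{d^{-a}}{4e}.$$

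(iii) Fix $r\ge3$, and put $n=r\lceil\ln^2d\rceil$ and $s=\lfloor(r-2)\ln d\rfloor$. Choose $d$ independent uniform subsets of size $n/r$, and require the sum over each to be at least 1. For large $d$, a given $s$-set misses a given subset with probability at least
$$\Big(1-\frac n{r(n-s)}\Big)^s\ge e^{-s/(r-1)}\ge d^{-1+1/(r-1)}.$$
The probability that some $s$-set meets all the subsets is thus at most $2^n\exp(-d^{1/(r-1)})<1$. So some instance has $v^*>(r-2)\ln d$. Taking $t=r/n$ gives $g(t)/t>(1-2/r)\ln d$, and $r$ is arbitrary. □

The bound (2) for $j\notin J$ is also best possible among concave functions. Let $n\ge2$, $J=\emptyset$ and $t\in[1/\alpha_j,\,1-1/\beta_j]$, and let $C$ be the segment joining $te_j$ to $(1,\dots,1)$. Assumption 1 holds with the indicator $V$ of the infeasible points, and $v^*=U=\sum_ic_i$. Equivalence forces $f_j(t)>U$. When this interval is nonempty and $f_j$ is concave, requiring the inequality for all such $t$ is exactly Assumption 2. In particular, the dependence on the costs cannot be removed for general non-monotone variables.
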